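# COMPARING CLASSIFIERS WITHOUT A CONDITION ON THE SPLITTING RATIO

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cross validation (CV) is known to select the better of two classifiers when the data splitting ratio satisfies a condition involving their unknown rates of convergence. We remove this condition. A single CV rule, which chooses its ratio from the data, is consistent in selection whenever one classifier is asymptotically better than the other, with no assumption on rates. No preset ratio has this property. A variant is almost surely consistent even if the better classifier wins only with probability bounded away from 1/2. We also allow the ranking to change with the training size, and give necessary and sufficient conditions for any selection rule to adapt to a given set of ratios. Whenever adaptation is possible, CV achieves it.

**Key words and phrases:** Adaptation, classification, consistency in selection, cross validation, data splitting ratio, lower bounds.

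## 1. Introduction

Many learning methods are now available for classification, and for most of them little is known about how fast the error probability falls as the sample grows. The usual way to choose among them is cross validation, which requires one decision in advance: how many observations go to training. With too many, the evaluation set cannot separate the candidates. With too few, they are compared at a sample size of no interest. Can the data make this decision? Is there one rule that is consistent whatever the rates of convergence? What must be paid for not knowing the right ratio?

We use the framework of Yang (2006). The observations $Z_i=(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$ with $Y\in\{0,1\}$. Write $f(x)=P(Y=1|X=x)$ and $Z^m=(Z_1,\ldots,Z_m)$. A classifier $\delta$ provides a measurable rule $\delta(x;Z^m)$ for each training size $m\ge1$. Its conditional probability error regret $CPER(\delta;m)$ is $P(\delta(X;Z^m)\ne Y|Z^m)$ minus the Bayes error. For two candidates $\delta_1$ and $\delta_2$, put

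$$W=I_{\{\delta_2(X;Z^m)\ne Y\}}-I_{\{\delta_1(X;Z^m)\ne Y\}},\qquad \Delta_m=E(W|Z^m),\qquad S_m=E(W^2|Z^m).$$

Thus $\Delta_m=CPER(\delta_2;m)-CPER(\delta_1;m)$, $S_m$ is the probability that the fitted rules disagree, and $|\Delta_m|\le S_m\le1$.

Yang (2006) calls $\delta_1$ *asymptotically better* than $\delta_2$ if, for each $\epsilon>0$, some $c_\epsilon>0$ satisfies $P(CPER(\delta_2;m)/CPER(\delta_1;m)\ge1+c_\epsilon)\ge1-\epsilon$ for all large $m$. This implies $P(\Delta_m>0)\to1$. He also assumes that $CPER(\delta_1;m)$, $CPER(\delta_2;m)$ and $S_m$ have *exact rates* $p_m$, $q_m$ and $s_m$. These are nonincreasing positive sequences such that the ratio of each quantity to its rate is bounded away from $0$ and $\infty$ in probability. His Theorem 1 states that training on $n_1$ observations and minimizing the test error on the other $n_2=n-n_1$ is consistent in selection, provided

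$$n_1\to\infty\quad\text{and}\quad n_2\max(p_{n_1}^2,q_{n_1}^2)/s_{n_1}\to\infty.\tag{1}$$

Conditions on the ratio go back to Shao (1993), and they persist in later work. Yang (2007) and Zhang and Yang (2015) treated general regression procedures, and Lei (2025) strengthened the first of these results. Zhang, Ding and Yang (2023) replaced exact rates by lower bounds and let the better candidate change with $n$. In each of these theorems the ratio is set in advance and must be matched to unknown rates. The rolling validation of Zhang and Lei (2023) uses all training sizes, but its consistency requires stability conditions.

The idea of examining several training sizes is itself not new. Yang (2006, Section 4) proposed it as a diagnostic, and Zhan and Yang (2022) developed voting over several ratios. Krueger, Panknin and Braun (2015) and Mohr and van Rijn (2021) used growing training sets to save computation. For a related testing problem, Dai, Shen and Pan (2021) gave a preset ratio that covers all polynomial rates, as well as a data-adaptive tuning scheme. On the negative side, Luo and Barber (2024) showed that assumption-free black-box comparisons have little power unless the sample is many times the training size. To our knowledge, no earlier rule is known to be consistent under the ordering assumption alone, and the cost of adapting to the ratio has not been determined.

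The paper proceeds as follows. In Section 2 we give a rule that needs neither (1) nor exact rates, and show that it trains on nearly as many observations as (1) allows. In Section 3 we characterize the sets of ratios to which one can adapt. The proofs are in Section 4.

## 2. Consistency in Selection with a Data-Driven Ratio

### 2.1. The selection rule

Fix training sizes $n>m_1>\cdots>m_K\ge1$, thresholds $t_1,\ldots,t_K\ge0$, and a voting level $\theta\in[1/2,1)$. For each $k$, fix a nonempty list of splits. A split is an ordered choice of $m_k$ distinct indices for training, with all the other indices used for evaluation.

Let $N_k$ be the number of splits in the list divided by the largest number of its training sets that contain any one index. A list of $B$ disjoint training sets has $N_k=B$. The $n$ cyclic shifts of one split have $N_k=n/m_k$.

For a given split, let $TE(\delta_1)$ and $TE(\delta_2)$ be the numbers of test errors, and let $D$ be the number of evaluation cases on which the two fits disagree. We use the statistic of McNemar (1947), which was studied for comparing classifiers by Dietterich (1998):

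$$T=\frac{TE(\delta_2)-TE(\delta_1)}{\sqrt D},\qquad\text{with }T=0\text{ if }D=0.$$

The rule has three steps.

1. A split of size $m_k$ votes for $\delta_1$ if $T>t_k$, votes for $\delta_2$ if $T<-t_k$, and abstains otherwise.
2. The size $m_k$ is *decisive* for a candidate if more than a fraction $\theta$ of all its splits vote for that candidate.
3. Let $\widehat n_1$ be the largest decisive size, and select the candidate $\widehat\delta$ for which it is decisive. If no size is decisive, set $\widehat n_1=0$ and select arbitrarily.

With $K=1$, $t_1=0$ and one split, this is the rule in Yang's Theorem 1.

The *dyadic rule* takes $\theta=1/2$, $K=\lfloor\log_2n\rfloor$, and

$$m_k=\lfloor n/2^k\rfloor,\qquad t_k=a_n+\sqrt{2\log k},$$

with $k$ disjoint training sets of size $m_k$. Here $a_n\ge1$ is any sequence with $a_n\to\infty$ and $a_n=o(\sqrt n)$. The sizes of all the training sets add up to at most $2n$.

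The *conservative dyadic rule* takes $a_n=2\sqrt{\log n}$, uses $2^k$ disjoint training sets of size $m_k$, and omits the sizes with $2^k<(\log n)^2$.

Scanning a scale of tuning values with significance tests is in the spirit of Lepski (1990). Bousquet, Hanneke, Moran, van Handel and Yehudayoff (2021) also choose a batch size from the data and vote over disjoint batches, for the different purpose of building a classifier.

### 2.2. Is a condition on the splitting ratio needed?

**Theorem 1.** *Let the distribution of $(X,Y)$ and the two classifiers be arbitrary.*

*(i) If $P(\Delta_m>0)\to1$ as $m\to\infty$, then the dyadic rule satisfies $P(\widehat\delta=\delta_1)\to1$, and $\widehat n_1\to\infty$ in probability. In particular, it is consistent whenever one candidate is asymptotically better than the other.*

*(ii) If $\liminf_{m\to\infty}P(\Delta_m>0)>1/2$, then with probability one the conservative dyadic rule selects $\delta_1$ for all large $n$.*

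**Remarks.**

1. Neither exact rates nor a relative gap $1+c_\epsilon$ is required. The difference $\Delta_m$ may tend to zero arbitrarily fast. It may also be far larger in magnitude when it is negative than when it is positive.
2. The constant $1/2$ in (ii) cannot be lowered, since both candidates could then satisfy the condition. Eventually correct decisions about a fixed distribution were studied in general terms by Cover (1973) and Dembo and Peres (1994).
3. With a fixed number of candidates, run the rule on each pair and select a candidate that wins all its comparisons. The theorem carries over if one candidate satisfies its hypothesis against each of the others. It also holds for more than two classes, with $D$ counting the cases on which exactly one fit is wrong.

No preset ratio can give part (i). The next result covers a single split, as well as voting or averaging over any number of splits.

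**Proposition 1.** *Let $n_1=n_1(n)$ be nonrandom. Consider a rule that uses the classifiers only through the labels they assign to $X_1,\ldots,X_n$ after training on $n_1$ of the observations. There are a distribution and two classifiers with exact rates, one asymptotically better than the other, for which the rule is inconsistent.*

### 2.3. How many observations go to training?

A comparison is more relevant when it is made at a large training size. We therefore give a finite-sample bound that controls $\widehat\delta$ and $\widehat n_1$ together. Define the signal-to-noise ratio at training size $m$ by

$$\Lambda_{n,m}=\sqrt{n-m}\,\Delta_m/\sqrt{S_m},\qquad\text{with }0/0=0.$$

Let $kl(a,p)=a\log(a/p)+(1-a)\log\{(1-a)/(1-p)\}$. Put

$$\psi(N,p,a)=\min\{p/a,\ e^{-N\,kl(a,p)}\}\quad\text{if }p<a,$$

and $\psi(N,p,a)=1$ otherwise. This function is nondecreasing in $p$.

**Theorem 2.** *Consider any rule of Section 2.1. Let $1\le j\le K$, $z>0$ and $0<\gamma<1-\theta$. Put $\eta=P(\Lambda_{n,m_j}<t_j+z)$ and $\epsilon_k=P(\Delta_{m_k}<0)$. Then*

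$$
\begin{aligned}
1-P(\widehat\delta=\delta_1,\ \widehat n_1\ge m_j)\le{}&\psi(N_j,\eta,1-\theta-\gamma)+\gamma^{-1}e^{-z^2/6}\\
&+\sum_{k<j}\Big\{\psi(N_k,\epsilon_k,\theta-\gamma)+\gamma^{-1}e^{-t_k^2/2}\Big\}.
\end{aligned}\tag{2}
$$

The rule does not know $j$. Nothing is assumed about sizes below $m_j$, where $\delta_2$ may be much better.

Yang's theorem is a special case. On the event in his definition, $\Delta_m$ is at least $c_\epsilon/(1+c_\epsilon)$ times the larger of the two regrets. Under his assumptions, for each $\epsilon>0$ there is therefore $c>0$ such that, for all large $m$ and all $n>m$,

$$P\Big(\Lambda_{n,m}\ge c\big\{(n-m)\max(p_m^2,q_m^2)/s_m\big\}^{1/2}\Big)\ge1-\epsilon.\tag{3}$$

So (1) implies $\Lambda_{n,n_1}\to\infty$ in probability. Taking $K=1$ and $t_1=0$ in (2) gives his Theorem 1 and its extension to voting.

Now suppose $\max(p_m^2,q_m^2)/s_m$ is of order $m^{-\kappa}$. For $\kappa\ge1$, condition (1) requires $n_1=o(n^{1/\kappa})$. For $\kappa<1$, it allows $n_2$ to be of any order larger than $n^\kappa$. These limits can be approached without knowing $\kappa$.

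**Corollary 1.** *Suppose $\delta_1$ is asymptotically better, exact rates exist, and $\max(p_m^2,q_m^2)/s_m\ge cm^{-\kappa}$ for some $c>0$ and $\kappa\ge0$. Let $a_n^2=O(\log\log n)$.*

*(i) The dyadic rule satisfies $P(\widehat\delta=\delta_1,\ \widehat n_1\ge\ell_n)\to1$ for*

$$\ell_n=\begin{cases}\lfloor n/2\rfloor,&\kappa<1,\\ o(n/a_n^2),&\kappa=1,\\ o\big((n/\log\log n)^{1/\kappa}\big),&\kappa>1.\end{cases}$$

*(ii) Suppose $\kappa<1$ and $P(\Delta_m<0)=o(1/\log m)$. Add to the dyadic rule the sizes $n-\lfloor n/2^i\rfloor$, $2\le i\le\log_2n$, each with one split and threshold $a_n+\sqrt{2\log i}$. Then $P(\widehat\delta=\delta_1,\ n-\widehat n_1\le\ell_n)\to1$ whenever $\ell_n/(n^\kappa\log\log n)\to\infty$.*

### 2.4. An example

The weaker ordering in Theorem 1(ii) arises when an efficient and an inefficient estimator of the same boundary are compared.

**Example 1.** Let the two classes be equally likely, with $X|Y\sim N(\tau+2(2Y-1),1)$. Each classifier has the form $I_{\{x>\widehat\tau\}}$. For $\delta_1$, $\widehat\tau$ is the midpoint of the two class means, defined arbitrarily if a class is absent. For $\delta_2$, it is the mean of all the training inputs.

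The two values of $\sqrt m(\widehat\tau-\tau)$ converge jointly in law to $(G_1,G_1+2G_2)$, where $G_1$ and $G_2$ are independent standard normal variables. The error probability is a strictly increasing function of $|\widehat\tau-\tau|$. Hence

$$P(\Delta_m>0)\to P\{G_2(G_1+G_2)>0\}=3/4,\qquad P(\Delta_m<0)\to1/4.$$

Neither classifier is asymptotically better in Yang's sense. For every $n_1\to\infty$, a single split with fair tie-breaking selects $\delta_2$ with probability at least $1/8-o(1)$. The conservative dyadic rule almost surely settles on $\delta_1$.

## 3. The Limits of Adaptation

### 3.1. Which sets of ratios can be adapted to?

For a fixed distribution, any crossing of the learning curves at a fixed size is eventually left behind. To keep crossings in view, we let the *problem*, meaning the distribution and the two classifiers, change with $n$, as in Zhang, Ding and Yang (2023).

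For each $n$, take any sizes $n>m_1>\cdots>m_K\ge1$, where $K$ may depend on $n$. Take *allowances* $b_1,\ldots,b_{K-1}\ge0$ and $b_K=0$, which may also depend on $n$. The allowance $b_k$ is the extra signal granted at size $m_k$ to a rule that does not know which size to use. Since $|\Lambda_{n,m}|\le\sqrt{n-m}$, we exclude unattainable signal levels by assuming throughout that

$$\min_{k\le K}\big(\sqrt{n-m_k}-b_k\big)\to\infty.\tag{4}$$

**Definition 1.** Consider a sequence of problems. For indices $j=j_n$ and numbers $z_n\to\infty$, put

$$\eta_n=P(\Lambda_{n,m_j}<b_j+z_n),\qquad\bar\epsilon_n=\max_{k<j}P(\Delta_{m_k}<0),$$

with $\bar\epsilon_n=0$ if $j=1$. We say that $\delta_1$ is

- *detectably better* if $j_n$ and $z_n$ can be chosen so that $\eta_n\to0$ and $\bar\epsilon_n\to0$;
- *detectably better by majority* if they can be chosen so that $\limsup\max(\eta_n,\bar\epsilon_n)<1/2$;
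- *detectably better at rate $\omega_n$* if they can be chosen so that $\eta_n\to0$ and $\bar\epsilon_n\le\omega_n$ for all large $n$.

The definitions for $\delta_2$ are symmetric.

In words, $\delta_1$ wins visibly at one size and does not lose at the larger ones. By Theorem 2, a user who knew $j_n$ could identify a detectably better classifier with all allowances equal to zero.

**Definition 2.** A selection rule is *adaptive* if, along every sequence of problems with a detectably better classifier, it selects that classifier with probability tending to one. *Majority adaptive* and *$\omega_n$-adaptive* rules are defined in the same way from the other two notions.

Here a selection rule is any possibly randomized function of the data. It need not be a form of CV, and it may use complete knowledge of both classifiers.

Let $b_{(1)}\le\cdots\le b_{(K-1)}$ be the ordered values of $b_1,\ldots,b_{K-1}$, with $b_{(1)}=\infty$ if $K=1$. Put

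$$H_n=\max_{1\le k\le K}\frac{m_k\log(k+1)}{n}.$$

**Condition A.** We have $b_{(1)}\to\infty$, and there is a constant $C\ge0$ such that $b_{(k)}\ge\sqrt{2\log k}-C$ for all $n$ and all $k<K$.

**Theorem 3.**

*(i) An adaptive rule exists if and only if Condition A holds and $H_n=O(1)$.*

*(ii) A majority adaptive rule exists if and only if Condition A holds and $H_n\to0$.*

*(iii) Assume Condition A and let $0<\omega_n\to0$. An $\omega_n$-adaptive rule exists if $\limsup H_n/\log(1/\omega_n)<1$. None exists if this upper limit exceeds $1$.*

*In each case, existence is achieved by the rule of Section 2.1 with cyclic splits, $t_K=0$, and $t_k=b_k+C+1$ for $k<K$. One takes $\theta=1/2$ in (i) and (ii), and $\theta$ close enough to $1$ in (iii).*

**Remarks.**

1. The two conditions reflect different sources of error. Condition A pays for noise in the evaluation sets. The condition on $H_n$ pays for atypical training sets, and larger allowances cannot make up for its failure.
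2. The lower bounds are worst-case statements over general classifiers. We do not claim that the same costs are unavoidable in narrower classes, such as learning curves known to follow power laws.

### 3.2. Examples

In Examples 2 and 3 we take a common allowance $b_1=\cdots=b_{K-1}=b$, subject to (4).

**Example 2.** For the dyadic sizes, $H_n$ is bounded and does not tend to zero. Adaptation is possible if and only if $b\ge\sqrt{2\log\log n}-O(1)$, and majority adaptation is impossible. Iterated logarithms play a similar role in adaptive nonparametric testing (Spokoiny (1996)).

**Example 3.** Take all sizes $1,\ldots,M_n$, with $M_n\to\infty$. Then $H_n$ is of order $M_n(\log M_n)/n$. Adaptation is possible if and only if

$$M_n=O(n/\log n)\quad\text{and}\quad b\ge\sqrt{2\log M_n}-O(1).$$

For majority adaptation, the first condition becomes $M_n=o(n/\log n)$.

**Example 4.** Suppose the number of sizes above $n/2$ is unbounded. Then $H_n$ is unbounded and no adaptive rule exists, whatever the allowances. Adapting to many training-heavy ratios thus needs some further assumption, such as a rate $\omega_n$. This is the kind of assumption made in Corollary 1(ii).

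## 4. Proofs

We use the standard inequalities $kl(a,p)\ge2(a-p)^2$ and $kl(a,p)\ge a\log(1/p)-\log2$. We also use the fact that

$$C_0=\sum_{k\ge1}k^{-1}e^{-\sqrt{2\log k}}<\infty.$$

In particular, for $a\ge1$,

$$\sum_{k\ge1}\exp\big\{-(a+\sqrt{2\log k})^2/2\big\}\le C_0e^{-a^2/2}.\tag{5}$$

Let $I_1,\ldots,I_B$ be indicators with common mean $p$. Suppose they are functions of independent variables, each of which enters at most $B/N$ of them. Then, for $0<a<1$,

$$P\Big(B^{-1}\sum_{i=1}^BI_i\ge a\Big)\le\psi(N,p,a).\tag{6}$$

The bound $p/a$ is Markov's inequality. The exponential bound is Theorem 1.1 of Gavinsky, Lovett, Saks and Srinivasan (2015). It also follows by Chernoff's method from the generalized Hölder inequality of Finner (1992).

**Lemma 1.** *Let $W_1,\ldots,W_{n_2}$ be i.i.d. in $\{-1,0,1\}$, with mean $\Delta$ and second moment $S$. Put $D=\sum W_i^2$, $T=\sum W_i/\sqrt D$ and $\Lambda=\sqrt{n_2}\Delta/\sqrt S$, with $0/0=0$. Let $t\ge0$ and $z>0$.*

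*(a) If $\Delta\ge0$, then $P(T<-t)\le e^{-t^2/2}$.*

*(b) If $\Lambda\ge t+z$, then $P(T\le t)\le e^{-z^2/6}$.*

**Proof.** Given $D=d\ge1$, the sum $\sum W_i$ is distributed as a sum of $d$ independent signs with mean $\Delta/S$. Hoeffding's inequality gives (a).

For (b), put $\sigma=\sqrt{n_2S}$. Then $n_2\Delta=\sigma\Lambda$, and $\Delta\le S$ gives $t+z\le\Lambda\le\sigma$. Let $c=t/(2\sigma)\le1/2$ and $\xi_i=W_i-cW_i^2$. On $\{T\le t\}$,

$$\sum W_i\le t\sqrt D\le cD+t\sigma/2,$$

so $\sum\xi_i\le t\sigma/2$. Since $\sum E\xi_i=\sigma\Lambda-t\sigma/2$, this implies $\sum(E\xi_i-\xi_i)\ge\sigma z$.

Each $\xi_i$ lies in an interval of length $2$. Also $|\xi_i|\le3|W_i|/2$, so the variances sum to at most $9\sigma^2/4$. By Bernstein's inequality and $z\le\sigma$,

$$P(T\le t)\le\exp\Big(-\frac{\sigma^2z^2}{9\sigma^2/2+4\sigma z/3}\Big)\le e^{-z^2/6}.\qquad\square$$

**Proof of Theorem 2.** If $m_j$ is decisive for $\delta_1$ and no larger size is decisive for $\delta_2$, then $\widehat\delta=\delta_1$ and $\widehat n_1\ge m_j$. We bound the probability that either requirement fails. Each split has its own values of $\Delta$ and $\Lambda$, determined by its training set. Lemma 1 applies conditionally on that set.

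Call a split of size $m_j$ *weak* if $\Lambda<t_j+z$. Call it a *miss* if it is not weak but does not vote for $\delta_1$. If $m_j$ is not decisive for $\delta_1$, at least a fraction $1-\theta$ of its splits are weak or misses. So the weak fraction is at least $1-\theta-\gamma$, or the fraction of misses is at least $\gamma$. By (6), the first event has probability at most $\psi(N_j,\eta,1-\theta-\gamma)$. By Lemma 1(b) and Markov's inequality, the second has probability at most $\gamma^{-1}e^{-z^2/6}$.

Now let $k<j$ and suppose $m_k$ is decisive for $\delta_2$. Then at least a fraction $\theta-\gamma$ of its splits have $\Delta<0$, or at least a fraction $\gamma$ have both $\Delta\ge0$ and $T<-t_k$. By (6), Lemma 1(a) and Markov's inequality, these events have probabilities at most $\psi(N_k,\epsilon_k,\theta-\gamma)$ and $\gamma^{-1}e^{-t_k^2/2}$. Adding the bounds gives (2). $\square$

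**Proof of Theorem 1.** Suppose $\epsilon$ and $m^\circ$ are such that $P(\Delta_m\le0)<\epsilon$ for all $m\ge m^\circ$. There are finitely many integers in $[m^\circ,2m^\circ)$, so some $d>0$ satisfies $P(\Delta_m<d)\le\epsilon$ for all of them.

For $n\ge2m^\circ$, let $m_j$ be the smallest dyadic size that is at least $m^\circ$. Then $m_j<2m^\circ$. Since $S_m\le1$ and $n-m_j\ge n/2$, the event $\Delta_{m_j}\ge d$ implies $\Lambda_{n,m_j}\ge d\sqrt{n/2}$. Take $z=d\sqrt{n/2}-t_j$, which is of order $\sqrt n$ for large $n$. In Theorem 2 we then have $\eta\le\epsilon$, and $\epsilon_k\le\epsilon$ for all $k<j$.

(i) We may take any $\epsilon\in(0,1/4)$ and any sufficiently large $m^\circ$. With $\gamma=1/4$ and $N_k=k$, (2) and (5) give

$$\limsup_{n\to\infty}\big\{1-P(\widehat\delta=\delta_1,\ \widehat n_1\ge m^\circ)\big\}\le\sum_{k\ge1}e^{-k\cdot kl(1/4,\epsilon)}.$$

The right side tends to zero with $\epsilon$, which proves both assertions.

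(ii) We may take $\epsilon=1/2-2\gamma$ for some $\gamma\in(0,1/4)$. Since $2^j>n/(2m^\circ)$, the conservative rule retains $m_j$ for large $n$. Every retained size has $N_k\ge(\log n)^2$. The probability of not selecting $\delta_1$ is therefore at most

$$(\log_2n)\,e^{-2\gamma^2(\log n)^2}+\gamma^{-1}\big(e^{-z^2/6}+C_0n^{-2}\big).$$

This is summable in $n$, and the Borel–Cantelli lemma applies. $\square$

**Proof of Proposition 1.** Let $Y\equiv1$. For each $m\ge1$, let $X$ take each of the values $(m,1)$ and $(m,2)$ with probability $\pi_m$, where $\pi_m>0$ is decreasing and $2\sum\pi_m\le1$. Put any remaining mass at one further point.

At training size $m$, let $\delta$ err only at $(m,1)$, and let $\delta'$ err only at $(m,1)$ and $(m,2)$. The regrets are $\pi_m$ and $2\pi_m$, and $S_m=\pi_m$. So exact rates exist and $\delta$ is asymptotically better.

Suppose $n_1\to\infty$. Then $h(m)=\max(\{1\}\cup\{n:n_1(n)\le m\})$ is finite and nondecreasing. Take $\pi_m=2^{-m-1}/h(m)$. The probability that some $X_i$ equals $(n_1,2)$ is at most $n\pi_{n_1}\le2^{-n_1-1}\to0$. Outside this event, the rule receives the same information whether $(\delta_1,\delta_2)$ is $(\delta,\delta')$ or $(\delta',\delta)$. It cannot be consistent in both cases.

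Otherwise $n_1$ takes some value $m^\circ$ infinitely often. Take $\pi_m=2^{-m-1}$, redefine $\delta'$ to equal $\delta$ at size $m^\circ$, and argue in the same way along that subsequence. $\square$

**Proof of Corollary 1.** We apply (2) with $\gamma=1/4$ and $z=t_j\to\infty$. By (5), the terms with factor $\gamma^{-1}$ have a sum tending to zero. By (3), $\eta\to0$ provided $m_j\to\infty$ and

$$(n-m_j)m_j^{-\kappa}/t_j^2\to\infty.\tag{7}$$

(i) By increasing $\ell_n$, we may assume that it is an integer tending to infinity. Let $m_j$ be the smallest dyadic size that is at least $\ell_n$, so that $m_j<2\ell_n$. Then (7) holds in each case:

- If $\kappa<1$, then $j=1$ and $t_j=a_n$.
- If $\kappa=1$, then $n/(a_n^2m_j)\to\infty$ and $j\le\log_2(n/m_j)$, so $t_j^2=o(n/m_j)$.
- If $\kappa>1$, then $t_j^2=O(\log\log n)=o(nm_j^{-\kappa})$.

Finally, $\epsilon^*=\sup_{m\ge\ell_n}P(\Delta_m<0)\to0$. The remaining terms of (2) sum to at most $\sum_{k\ge1}e^{-k\cdot kl(1/4,\epsilon^*)}\to0$.

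(ii) We may assume $\ell_n\le n/4$. Let $m_j$ be the smallest added size with $n-m_j\le\ell_n$. For large $n$ we have $n-m_j\ge\ell_n/3$. All thresholds are $O(\sqrt{\log\log n})$, so (7) holds. There are at most $\log_2n$ larger sizes. Each has $\psi(1,\epsilon_k,1/4)\le4\epsilon_k$, which is $o(1/\log n)$ uniformly. $\square$

**Proof of Theorem 3: sufficiency.** By symmetry, suppose $\delta_1$ is the better classifier in the relevant sense. Apply (2) with $j=j_n$ and $z=z_n-C-1\to\infty$, so that $\eta\le\eta_n$.

By Condition A, the $k$th largest of the numbers $e^{-t_i^2/2}$, $i<K$, is at most

$$\min\big\{e^{-b_{(1)}^2/2},\ k^{-1}e^{-\sqrt{2\log k}}\big\}.$$

Their sum tends to zero by dominated convergence.

For cyclic splits, $N_k=n/m_k\ge\max\{1,\log(k+1)/H_n\}$. When $\bar\epsilon_n<\theta-\gamma$, put $d_n=kl(\theta-\gamma,\bar\epsilon_n)$. Then

$$\sum_{k<j}\psi(N_k,\epsilon_k,\theta-\gamma)\le\sum_{k\ge1}\min\big\{e^{-d_n},\ (k+1)^{-d_n/H_n}\big\}.\tag{8}$$

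For (i), take $\gamma=1/4$. Then $d_n/H_n\to\infty$, so (8) tends to zero. The first term of (2) is at most $4\eta_n\to0$.

For (ii), choose $\gamma>0$ such that $\max(\eta_n,\bar\epsilon_n)\le1/2-2\gamma$ for large $n$. The rule itself does not depend on $\gamma$. Now $d_n/H_n\ge2\gamma^2/H_n\to\infty$, and the first term of (2) is at most $2^{-2\gamma^2/H_n}\to0$.

For (iii), choose $\theta\ge1/2$ and $\gamma>0$ with $\theta+\gamma<1$ and $\theta-\gamma>\limsup H_n/\log(1/\omega_n)$. Since $d_n\ge(\theta-\gamma)\log(1/\omega_n)-\log2$, we have $d_n\to\infty$ and $\liminf d_n/H_n>1$. So (8) tends to zero by dominated convergence. The first term of (2) is at most $\eta_n/(1-\theta-\gamma)\to0$. $\square$

For necessity we use the truncated second moment method (see Ingster and Suslina (2003)) in the following form.

**Lemma 2.** *Let $P_0,\ldots,P_J$ be laws of the sample, with likelihood ratios $L_i=dP_i/dP_0$ satisfying $E_0(L_iL_l)=1$ for $1\le i<l\le J$. For any statistic $\phi\in[0,1]$ and any $c>0$,*

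$$\min_{1\le i\le J}E_i\phi\le\sqrt{(1+c)E_0\phi}+\max_{1\le i\le J}P_i(L_i>cJ).$$

**Proof.** Let $\widetilde L=J^{-1}\sum_{i=1}^JL_iI_{\{L_i\le cJ\}}$. Then $E_0\widetilde L^2\le J^{-2}\{J(J-1)+cJ^2\}\le1+c$. Also,

$$J^{-1}\sum_{i=1}^JE_i\phi\le E_0(\widetilde L\phi)+\max_iP_i(L_i>cJ).$$

The Cauchy–Schwarz inequality and $\phi^2\le\phi$ finish the proof. $\square$

**Proof of Theorem 3: necessity.** Let $\phi$ be the probability, given the data, that a rule of the asserted kind selects $\delta_1$. In each step we construct one pair of classifiers and laws $P_0,\ldots,P_J$. In the relevant sense, $\delta_2$ will be better under $P_0$, and $\delta_1$ under every sequence $P_{i_n}$ with $i_n\ge1$. The rule must then satisfy

$$E_0\phi\to0\quad\text{and}\quad\min_{i\ge1}E_i\phi\to1,\tag{9}$$

and Lemma 2 will give a contradiction. It suffices to work along a subsequence. For the other values of $n$, let the desired classifier be always right and its rival always wrong, and use (4).

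In Steps 1 and 2, $Y$ is a fair coin independent of a vector $V=(V^1,\ldots,V^J)$, and $X=(Y,V)$. Let $w(V)\in\{-1,0,1\}$ be any function, possibly depending on the training set. Since $X$ reveals $Y$, we can let $\delta_1$ err exactly when $w=-1$ and $\delta_2$ err exactly when $w=1$. Then $W=w$, so it is enough to specify $w$ at each training size. At sizes not mentioned, $w\equiv0$.

*Step 1: the conditions on $H_n$.* We let a rare input value change the fit, a mechanism also used by Luo and Barber (2024). Let $J$ be an index attaining the maximum in $H_n$, and put $m=m_J$. Then $n/m=\log(J+1)/H_n$.

Take $0<u<v\le1$. Under $P_0$, the coordinates of $V$ are independent and binary, each equal to $0$ with probability $u^{1/m}$. Under $P_i$, this probability is changed to $v^{1/m}$ for coordinate $i$ only. The $L_i$ are independent under $P_0$.

Let $A_i$ be the event that $V^i=0$ in each of the first $m$ training cases. At size $m_i$ with $i<J$, set $w\equiv1$ on $A_i$ and $w\equiv0$ otherwise. At size $m_J$, set $w\equiv1$ on $A_J$ and $w\equiv-1$ otherwise.

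Let $z_n$ be the minimum in (4). Under $P_i$, the quantities in Definition 1 for $\delta_1$, with $j=i$, satisfy $\eta_n\le1-v$ and $\bar\epsilon_n=0$. Under $P_0$, those for $\delta_2$, with $j=J$, satisfy $\eta_n\le u$ and $\bar\epsilon_n\le u$.

First take $v=1$ and suppose $\log(1/u)\le H_n$. Then

$$L_i\le u^{-n/m}=(J+1)^{\log(1/u)/H_n}\le2J,$$

so Lemma 2 with $c=2$ is incompatible with (9). If $H_n\to\infty$ along a subsequence, the choice $u=e^{-H_n}$ shows that no adaptive rule exists. If $H_n\ge\log(1/\omega_n)$ along a subsequence, the choice $u=\omega_n$ shows that no $\omega_n$-adaptive rule exists. This proves the negative assertion in (iii).

Next suppose $H_n\ge h>0$ along a subsequence. Fix $u\in[1/4,1/2)$ and $v=1-u$ with $8\log^2(v/u)\le h$. We have

$$v^{1/m}-u^{1/m}\le\frac{\log(v/u)}m,\qquad u^{1/m}\ge\frac14,\qquad1-u^{1/m}\ge\frac{1-u}{m}\ge\frac1{2m}.$$

Therefore

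$$E_iL_i=E_0L_i^2=\Big\{1+\frac{(v^{1/m}-u^{1/m})^2}{u^{1/m}(1-u^{1/m})}\Big\}^n\le e^{hn/m}\le2J.$$

Markov's inequality gives $P_i(L_i>4J)\le1/2$, and Lemma 2 with $c=4$ contradicts (9). So majority adaptation requires $H_n\to0$.

A majority adaptive rule is adaptive. It thus remains to derive Condition A from the existence of an adaptive rule, and we may use $H_n=O(1)$.

Let $\alpha_n$ be the supremum of the probability that this rule selects $\delta_1$, taken over problems with a finite input space in which, almost surely,

$$\Delta_{m_K}\le-1/2\quad\text{and}\quad\Delta_{m_k}=0\ \text{ for all }k<K.\tag{10}$$

By (4) and $b_K=0$, $\delta_2$ is detectably better along any sequence of such problems. Hence $\alpha_n\to0$.

*Step 2: $b_{(1)}\to\infty$.* Suppose that, along a subsequence, $b_j$ is bounded for some $j=j_n<K$. Put $m=m_j$ and $n_2=n-m$. By (4), $n_2\to\infty$. Choose $r=r_n\to\infty$ so slowly that $r\le n_2/2$ and $re^{2r}\alpha_n\to0$. Let

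$$\pi=r/n_2,\qquad J=\lceil(1-\pi)^{-m}/r\rceil.$$

Under $P_0$, the coordinates of $V$ are independent, taking the values $1,-1,0$ with probabilities $\pi,\pi,1-2\pi$. Under $P_i$, coordinate $i$ of each observation is conditioned to differ from $-1$. Again the $L_i$ are independent under $P_0$.

At size $m_K$, set $w\equiv-1$. At size $m$, set $w=V^{\widehat\imath}$. Here $\widehat\imath$ is the first coordinate that never equals $-1$ in the training set, with $\widehat\imath=1$ if there is none. Then (10) holds under $P_0$, so $E_0\phi\le\alpha_n$.

Under $P_i$, we have $\widehat\imath=i$ with probability at least $1-(J-1)(1-\pi)^m\ge1-1/r$. On that event $\Delta_m=S_m=\pi/(1-\pi)$, so $\Lambda_{n,m}\ge\sqrt r$. The candidates tie at all larger sizes, and hence $\delta_1$ is detectably better. However, since $\pi\le1/2$,

$$L_i\le(1-\pi)^{-n}\le rJ(1-\pi)^{-n_2}\le re^{2r}J.$$

Lemma 2 with $c=re^{2r}$ gives $\min_iE_i\phi\to0$, contradicting (9).

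*Step 3: the bound on $b_{(k)}$.* If no constant $C$ works, then along a subsequence there are $k=k_n<K$ with

$$y=\sqrt{2\log k}-b_{(k)}\to\infty.$$

In particular, $k\to\infty$. Put $J=\lfloor k/(\log k)^2\rfloor$, so that $\sqrt{2\log J}=\sqrt{2\log k}-o(1)$.

Among the $k$ indices below $K$ with the smallest allowances, let $j_1,\ldots,j_J$ be the $J$ largest indices. For large $n$ each is at least $k/2$. Since $H_n=O(1)$, we get $m_{j_i}/n=O(1/\log k)$ uniformly in $i$. Define

$$\mu=\sqrt{2\log J}-y/2=b_{(k)}+y/2-o(1),\qquad\rho=\mu\sqrt{2J/n}.$$

For large $n$, $0<\mu\le\sqrt{2\log k}$. As $k<n$, it follows that $\rho^2\le4/\log k\to0$ and $\mu^2\rho^2\le8$.

Let $X$ equal $0$ with probability $1/2$, and equal each of $1,\ldots,J$ with probability $1/(2J)$. Under $P_0$, let $f(0)=0$ and $f=1/2$ elsewhere. Under $P_i$, change $f(i)$ to $(1+\rho)/2$. Both classifiers equal the Bayes rule $I_{\{x\ne0\}}$, with the following exceptions:

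- At size $m_K$, $\delta_1$ assigns label $1$ to $x=0$.
- For each $i$, at size $m_{j_i}$, $\delta_2$ assigns label $0$ to $x=i$.

Then (10) holds under $P_0$. Under $P_i$, at size $m_{j_i}$ we have $\Delta=\rho/(2J)$ and $S=1/(2J)$. Thus

$$\Lambda_{n,m_{j_i}}=\mu\sqrt{1-m_{j_i}/n}=\mu-o(1)\ge b_{j_i}+y/2-o(1).$$

At all larger sizes $\Delta=0$, so $\delta_1$ is detectably better.

The likelihood ratio for one observation is $1+\rho\zeta_i$, where $\zeta_i=(2Y-1)I_{\{X=i\}}$. Since $E_0\zeta_i=0$ and $\zeta_i\zeta_l=0$ for $i\ne l$, we have $E_0(L_iL_l)=1$. Moreover,

$$E_i\log L_i=\frac n{2J}\sum_{l\ge1}\frac{\rho^{2l}}{2l(2l-1)}\le\frac{\mu^2}2+\mu^2\rho^2\le\frac{\mu^2}2+8.$$

For $\rho\le1/2$ we have $|\log(1\pm\rho)|\le2\rho$, so the variance of $\log L_i$ under $P_i$ is at most $4\rho^2n/(2J)=4\mu^2$. Also $\log J=(\mu+y/2)^2/2\ge\mu^2/2+\mu y/2$. Chebyshev's inequality now gives

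$$P_i(L_i>e^8J)\le16/y^2\to0.$$

Lemma 2 with $c=e^8$ contradicts (9). Hence Condition A is necessary, and Theorem 3 is proved. $\square$
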